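# Each Level of Recursion Costs a Small Unique-Hard-Attention Transformer One Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs a chain-of-thought (CoT) Transformer, which reads a flattened trace, to imitate a recursive model, which reads only its current subtask. Yang, Li, McAllester and Srebro show that constantly many extra layers suffice, and infer that recursion gains little in distribution. Their simulator counts exactly. We determine the cost when every head selects a single position instead. For fixed $L,D\ge1$, we give an $L$-layer recursive rule and a distribution on legal traces of length $n$ and recursion depth at most $D$. On this distribution, CoT is exact with $L+D$ layers, but has accuracy at most $1/2+o(1)$ with one layer fewer, unless it uses $n^{\Omega(1/(L+D))}$ heads. Width, precision and positional embeddings are unrestricted. The bound extends to softmax and averaging attention when predictions must survive small errors in the head outputs. Conversely, $L+D+3$ selection layers simulate every $L$-layer unique-hard-attention rule without positional embeddings. For minimum description length learning over unique-hard-attention Transformers, we obtain an IID task on which recursion needs $O(1)$ samples and CoT needs $\Theta(D)$.

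## 1 Introduction

A general model that can cheaply imitate a specialized one inherits its learning guarantees. Whether built-in structure saves data therefore depends on the price of imitation. This paper determines that price for recursion, when the general model cannot count exactly.

A recursive model solves each subproblem in a separate context, while CoT keeps the whole computation in one sequence. Yang, Li, McAllester and Srebro (2026), henceforth YLMS, prove that CoT simulates an $L$-layer recursive model with $L+O(1)$ layers and a constant factor more parameters. They conclude that recursion has no unbounded IID advantage.

Their construction is written for rightmost-hard attention, in which each head selects one position. Its bookkeeping, however, uses an exact prefix sum to find the depth of the call stack. This is treated as a fixed operation with no parameter cost. Selection is known to be unable to count without bound (Hahn, 2020). But recursion is often shallow, and a counter that stays below $D$ has only $D$ states. One might hope that positional embeddings, extra heads or approximate averaging would track it in far fewer than $D$ layers.

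In §4 we show that they do not. With subpolynomially many selection heads, recursion depth $D$ costs $D$ extra layers, even to beat random guessing by a constant margin. The costs of recovering the context and of computing within it add up exactly. The same lower bound holds for softmax networks whose answers tolerate errors of size $n^{-o(1)}$. An upper bound within three layers holds for every unique-hard-attention rule without positional embeddings.

The proof hides each token among completed calls that have no effect on the answer. A few probes cannot certify that a token is outside such a call, because the enclosing delimiters might occupy unread positions. A switching lemma turns this observation into the loss of one attention layer. Hiding can be repeated, and each repetition uses only one more level of recursion.

In §5 we turn the result into a lower bound on the actual error of the CoT learner. In the unique-hard-attention description language, the IID advantage of recursion can grow linearly with recursion depth.

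These results are compatible with the YLMS simulation. They show that its exact count is essential, and they measure what replaces it.

## 2 Background: Recursive Models, and Why Simulation Matters

**Recursive traces.** We use the framework of YLMS. The vocabulary consists of ordinary tokens and four control tokens. Reading a sequence updates a stack of *frames*, which starts with one empty root frame.

- A completed block $\langle\mathrm{call}\rangle\,\mathbf q\,\langle/\mathrm{call}\rangle$ is removed from the top frame and pushes a new frame containing $\mathbf q$.
- A completed block $\langle\mathrm{return}\rangle\,\mathbf a\,\langle/\mathrm{return}\rangle$ pops the top frame and appends $\mathbf a$ to its parent.
- Otherwise, tokens are appended to the top frame.

The payloads $\mathbf q,\mathbf a$ are possibly empty strings of ordinary tokens. A *legal prefix* is a prefix of a concatenation of ordinary tokens and such blocks that never pops the root. Its *recursion depth* is the largest number of non-root frames on the stack at any time.

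Let $\Pi_{\rm rec}(\mathbf x)$ be the top, or *active*, frame after reading $\mathbf x$. A recursive model with local rule $g$ predicts $g(\Pi_{\rm rec}(\mathbf x))$. A CoT model must make the same prediction from $\mathbf x$.

**MDL learning.** A description language $\ell$ assigns lengths $|f|_\ell$ to predictors, with $\sum_f2^{-|f|_\ell}\le1$. The minimum description length (MDL) learner returns a shortest predictor that fits the sample. The CoT learner applies this rule to complete sequences. The recursive learner applies it to their active frames and composes the result with $\Pi_{\rm rec}$. Both obey the following standard bound (YLMS, Theorem 1 and Proposition 3).

**Fact 1 (Occam Bound).** *Suppose that a candidate of length at most $k$ agrees with the target on the support of a distribution. Given $m$ IID samples, with probability at least $1-\delta$ the MDL output has error at most $(k\ln2+\ln(1/\delta))/m$.*

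A small simulator is a short candidate for CoT. This is how YLMS pass from their simulation (Theorem 4) to their IID comparison (Theorem 6).

## 3 Attention Without Exact Counting

**Hard Transformers.** By a *hard Transformer* we mean the decoder of YLMS with rightmost-hard attention and residual connections. Each head uses either the causal mask $j\le i$ or the strict mask $j<i$, and returns zero if no position is allowed. No other operation moves information between positions. The Transformer is *position-free* if it has no positional embedding.

Our lower bound holds in a larger class.

**Definition 1 (Selection Network).** The initial state of position $i$ is $(i,x_i)$. In each layer, each of $H$ heads at position $i$ has a fixed set of allowed positions. It scores every allowed $j$ by an arbitrary function of $i$, $j$ and their current states. It returns the best position and its state, breaking ties in a fixed order, or a null value if the set is empty. The new state of $i$ is an arbitrary function of its old state and these returns. All functions and orders may depend on the layer, head and position. The prediction is a function of the last position's final state.

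Every hard Transformer is a selection network, whatever its width, real weights and positional embedding.

**Definition 2 (Soft Network and Stability).** A *soft network* is defined in the same way, except that a head returns $\sum_j\alpha_{ij}v_j$. Here $v_j\in[-1,1]^d$ is a function of $j$ and its state. The weights $\alpha_{ij}$ are either the softmax of the scores or uniform on their maximizers. The network is *$\eta$-stable on $\mathbf x$* if it makes the same prediction in every run in which each coordinate of each head output is perturbed by at most $\eta$.

Stability is a margin requirement on the computation. It excludes the usual way of counting, in which a head returns a count divided by the position and the result must be accurate to about $1/n$.

## 4 Expressiveness: One Layer per Level of Recursion

### 4.1 Counting by Selection

A bounded counter can be recovered one level at a time. The following lemma is a variant of the bracket-peeling construction of Yao et al. (2021).

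**Lemma 2 (Bounded Counter).** *Let the tokens determine steps $u_i\in\{-1,0,1\}$ whose partial sums $S_i$ lie in $[0,h]$. A position-free hard Transformer with $h$ layers, one head per layer and $O(h)$ parameters computes $S_i$ at every position.*

*Proof.* Let $b_i=1$ if the last nonzero step among $u_1,\dots,u_i$ is $+1$, and let $b_i=0$ otherwise. A strict head with score $|u_j|$ and value $\mathbf 1[u_j=1]$ returns $b_{i-1}$. A constant-size feed-forward network then computes $b_i$ and
$$u_i'=u_i-(b_i-b_{i-1}).$$
For $u_i=1,0,-1$, this equals $b_{i-1}$, $0$, $b_{i-1}-1$ respectively, so it is again a step.

The new partial sums are $S_i-b_i$. If $b_i=1$ then $S_i\ge1$, and if $b_i=0$ then $S_i\le h-1$. Hence they lie in $[0,h-1]$. After $h$ repetitions they vanish, so $S_i$ is the sum of the $h$ bits found at position $i$. One register accumulates this sum. ∎

Take the ordinary tokens to be $\{0,1,\square,+,-\}$. Let $g_L$ be the $L$-layer Transformer of Lemma 2 that treats $+$ and $-$ as steps and ignores other tokens. It outputs $1$ if its final total is positive, and $0$ otherwise. For example, $g_1$ reports whether the last sign in the frame is $+$.

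### 4.2 The Depth Threshold

**Theorem 3 (One Layer per Level).** *Let $L,D\ge1$, put $K=L+D-1$, and suppose that*
$$R:=\big\lfloor n^{1/(6K)}/13\big\rfloor\ge1 .$$
*There is a distribution $\mathcal D_{L,D,n}$ on legal prefixes of length $n$ and recursion depth at most $D$ with the following properties for the target $f=g_L\circ\Pi_{\rm rec}$.*

1. *A position-free hard Transformer with $L+D$ layers, one head per layer and $O(L+D)$ parameters computes $f$ on the whole support.*
2. *Every selection network with at most $L+D-1$ layers and $1\le H\le R/(8\log_2n)$ heads per layer agrees with $f$ with probability at most $1/2+1/R$.*

The proof is in Appendix B. Among position-free rules, this example is the worst possible up to three layers.

**Proposition 4 (Simulation by Selection).** *Let $g$ be a position-free hard Transformer with $L$ layers and $H$ heads per layer. A causal selection network with $L+D+3$ layers and $2H$ heads per layer computes $g\circ\Pi_{\rm rec}$ on all legal prefixes of recursion depth at most $D$. On inputs of length $n$, the term $D$ may be replaced by $\lceil\log n/\log(2H)\rceil$.*

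Appendix C proves this by combining Lemma 2 with the two-state construction of YLMS.

**Trading heads for layers.** Consider one-layer, one-head position-free rules, and give the simulator $H$ heads, where $\log_2n\le H\le n$. The worst-case number of selection layers is then
$$\Theta\big(\min\{D,\ \log n/\log H\}\big).$$
For the lower bound, apply Theorem 3 at recursion depth $\min\{D,\lfloor c\log n/\log H\rfloor\}$ for a small constant $c$. The claim is trivial if this number is zero. In particular, the exponent $1/(6K)$ is optimal up to a constant factor.

**Why the upper bound is position-free.** A positional embedding can reveal the parity of the frame's length. The strings $\langle\mathrm{call}\rangle\langle/\mathrm{call}\rangle\,\square\,\langle\mathrm{return}\rangle\langle/\mathrm{return}\rangle$ and $\square^5$ have equal length, but add zero and five tokens to the root. Simulating such a rule therefore computes PARITY already at $D=1$. This is impossible with boundedly many selection layers and heads (Hahn, 2020).

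### 4.3 Approximate Averaging Does Not Save a Layer

**Theorem 5 (Stable Soft Attention).** *In the setting of Theorem 3, consider a soft network with at most $K$ layers, $H$ heads per layer and value dimension $d$. Let $\eta\in(0,1]$ satisfy*
$$H\,\big\lceil2\eta^{-2}\ln(2KHdn^2)\big\rceil\le\frac{R}{8\log_2n}.$$
*Then, for $\mathbf x\sim\mathcal D_{L,D,n}$, the probability that the network is both correct and $\eta$-stable on $\mathbf x$ is at most $1/2+2/R$.*

The proof is in Appendix D. For fixed $L,D$ and polynomial $d$, being stably correct on 51% of inputs with fewer than $L+D$ layers requires
$$H/\eta^2\ge n^{1/(6K)-o(1)}.$$
The heads in Lemma 2 return single bits, which the feed-forward network can round. So both $g_L$ and the $(L+D)$-layer solution can be made $1/4$-stable, and the threshold is again exact.

**Depth generalization.** Any fixed $K$-layer hard Transformer has accuracy at most $1/2+o(1)$ on $\mathcal D_{1,K,n}$, however it was trained. The one-layer recursive rule is correct on all of these distributions. For this family, failure at large recursion depth can thus arise from missing coverage, in addition to the shortcuts studied by YLMS.

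## 5 IID Generalization: A Benefit That Grows with Depth

**The description language.** Let $\ell_{\rm hard}$ be the two-part code of YLMS, restricted to hard Transformers. It charges for a shortest program specifying the architecture, including its positional embedding, and then charges $b$ bits per parameter. We take $b$ to be a constant large enough to store the small integer weights in our constructions. Every layer and every head has at least one parameter. Both learners use this language.

**Theorem 6 (Unbounded IID Advantage).** *There are constants $c,C>0$, depending only on the code, for which the following holds. Take $L=1$ and $D\ge1$, and let $n$ satisfy $R\ge100D\log_2n$. Train on $m\ge1$ samples from $\mathcal D_{1,D,n}$ with target $g_1\circ\Pi_{\rm rec}$.*

1. *With probability at least $1-\delta$, the recursive learner has error at most $(C+\ln(1/\delta))/m$.*
2. *With probability at least $1-\delta$, the CoT learner has error at most $(CD+\ln(1/\delta))/m$.*
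3. *If $m\le cD$, then with probability at least $0.99$ the CoT learner has error at least $0.49$.*
4. *If CoT is restricted to at most $D$ layers, the conclusion of part 3 holds for every $m\le cR/\log_2^2n$.*

A length $n=(2D)^{O(D)}$ satisfies the hypothesis. At constant error and confidence, recursion needs $O(1)$ samples and CoT needs $\Theta(D)$, even when CoT chooses its own depth. For fixed $D$, limiting CoT to $D$ layers raises the requirement to $n^{\Omega(1/D)}$.

The proof, in Appendix E, shows that a small sample can be memorized more cheaply than any accurate rule can be described.

## 6 Conclusion

With small selection networks or stable soft networks, recovering the active frame can cost CoT one layer for every level of recursion. For MDL over hard Transformers, this cost becomes an unbounded IID gap.

The results have three limits. They do not apply to exact averaging, which supplies the count that YLMS use. The hard inputs are legal prefixes, the domain of their Theorems 4 and 6, and are not greedy rollouts of $g_L$. Finally, the required lengths are far beyond those in their experiments, about which we make no quantitative claim.

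## Appendix A: Related Work

The closest work is YLMS, which studies learning in the recursive model of Yang, Srebro and Li (2026). We take our question, our definitions and the main mechanism of Proposition 4 from it.

Yao et al. (2021) recognize brackets of nesting depth $D$ with $D+1$ hard-attention layers, and generate them with two soft-attention layers. Hahn (2020) and Hao et al. (2022) rule out unbounded nesting for hard attention. Yang, Chiang and Angluin (2024) prove a worst-case depth hierarchy for position-free hard attention. Theorem 3 gives an exact, average-case threshold at every fixed recursion depth, and allows arbitrary positional embeddings and polynomially many heads. Chen et al. (2024) prove lower bounds for narrow decoders that can count, a setting in which our task needs only constant overhead. Hahn and Rofin (2024) relate input sensitivity to the brittleness of soft attention, which is close in spirit to Theorem 5.

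Our tools come from circuit complexity. The switching lemma is due to Håstad (1986), and we adapt the encoding proof of Razborov (1995) as presented by Beame (1994). Restrictions that preserve a layered target underlie the depth hierarchies of Håstad and of Rossman et al. (2015). Hahn (2020) applies restrictions to attention one layer at a time, and Ding (2026) does so with a switching lemma for top-$k$ attention. Lemma 7 below says that a real block is a *limit* of the decoys in the sense of Håstad et al. (1995). Barloy et al. (2022) use such limits for regular languages with a neutral letter at a low circuit depth. Our addition is a restriction built from these limits that can be iterated, at a cost of one stack level per attention layer.

## Appendix B: Proof of Theorem 3 (One Layer per Level)

**Proof idea.** We start with a string that is hard for shallow decision trees and hide it $K$ times. The first $L-1$ rounds add cancelling signs, and the last $D$ rounds add completed calls. Fixing the randomness of these rounds in reverse order reduces one layer after another to shallow decision trees.

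### B.1 The Hard Distribution

Let $\Gamma_0=\{\square,+,-\}$ and $\Gamma=\Gamma_0\cup\{\mathsf c,\mathsf r\}$. The last two symbols will stand for a call and a return. A *block* is a string of length $k=4R+3\le7R$. The *real block* of a symbol $a$ is
$$\phi(a)=\square^{2R+1}\,a\,\square^{2R+1}.$$
There are two kinds of round, each with its own alphabet and set of *decoy* blocks.

- A **counter round** has alphabet $\Gamma_0$. Its decoys are $\square^k$ and all blocks with one $+$, one later $-$, and blanks elsewhere.
- A **call round** has alphabet $\Gamma$. Its decoys are $\square^k$ and all blocks with one $\mathsf c$, one later $\mathsf r$, and blanks elsewhere. In addition, the middle position may hold $+$ or $-$ when it lies strictly between $\mathsf c$ and $\mathsf r$.

In either case the number $\Delta$ of decoys is at most $2k^2\le98R^2$.

**Lemma 7 (Real Blocks Look Like Decoys).** *For every symbol $a$ of a round's alphabet and every set of at most $2R$ positions, some decoy of that round agrees with $\phi(a)$ on the set.*

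*Proof.* Each side of the middle has a position outside the set. Call these the left and right spare positions. The block $\phi(\square)$ is already a decoy.

In a counter round, complete $\phi(+)$ with $-$ at the right spare position, and $\phi(-)$ with $+$ at the left one. In a call round, complete $\phi(\mathsf c)$ and $\phi(\mathsf r)$ with the matching delimiter in the same way. For $\phi(+)$ or $\phi(-)$, put $\mathsf c$ on the left and $\mathsf r$ on the right. ∎

A *layout* $\rho$ for strings of length $N$ has $M=4000R^3N$ cells. Exactly $N$ cells are *free*, and each of the others holds a decoy. The string $\rho(u)$ is obtained by writing $\phi(u_1),\dots,\phi(u_N)$ in the free cells, in order. Its length is $Mk\le(13R)^4N$.

We sample from $\mathcal D_{L,D,n}$ as follows.

1. Draw a uniform bit $y$. Let $u^0=\square^{R^2}$, and if $y=1$, change one uniformly random position to $+$.
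2. For $t=1,\dots,K$, put $u^t=\rho_t(u^{t-1})$, using independent uniform layouts. The first $L-1$ rounds are counter rounds and the last $D$ are call rounds.
3. Encode each symbol of $u^K$ by two tokens:
$$\mathsf c\mapsto\langle\mathrm{call}\rangle\langle/\mathrm{call}\rangle,\qquad\mathsf r\mapsto\langle\mathrm{return}\rangle\langle/\mathrm{return}\rangle,\qquad a\mapsto a\,\square\quad(a\in\Gamma_0).$$
4. Prepend a *tag* of independent uniform bits, so that the total length is $n$.

Step 3 produces at most $2R^2(13R)^{4K}\le\frac2{169}(13R)^{6K}\le n/2$ tokens. Hence the tag has length at least $n/2$.

**Proof of part 1.** The signs of $u^0$ have partial sums in $[0,1]$ and total $y$. A counter round keeps the total, keeps partial sums nonnegative, and raises their maximum by at most one. So the signs of $u^{L-1}$ have partial sums in $[0,L]$ and total $y$.

A call round inserts only blanks and balanced decoys. It keeps the delimiters balanced and raises their nesting depth by at most one. Every sign it inserts is enclosed in a call, so the signs outside all calls are unchanged.

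The sampled sequence is therefore legal, has recursion depth at most $D$, and ends with the root active. The root's signs are those of $u^{L-1}$, so $f(\mathbf x)=y$.

To compute $y$ from $\mathbf x$, first apply Lemma 2 with steps $+1$ at $\langle/\mathrm{call}\rangle$ and $-1$ at $\langle/\mathrm{return}\rangle$. This finds the stack depth in $D$ layers. The last of their feed-forward networks discards the signs at nonzero depth. Another $L$ layers total the remaining signs. ∎

### B.2 A Switching Lemma for Layouts

A *term of width $w$* is a conjunction of at most $w$ conditions of the form $v_j=a$. A *decision list* is an ordered list of labeled terms, at least one of which holds on every input. It outputs the label of the first true term. A decision tree queries one symbol at a time.

**Lemma 8 (Switching).** *Fix a kind of round, and let $F$ be a decision list of width $2R$ on strings of length $Mk$ over its alphabet. Let $\rho$ be a uniform layout and $s\ge1$. With probability at least $1-2^{-s}$, the function $u\mapsto F(\rho(u))$ has a decision tree of depth less than $s$.*

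*Proof.* A *partial filling* assigns a decoy or a real block to some cells and leaves the rest free. A term is *alive* if it can be made true by filling the free cells with decoys or real blocks. This condition can be checked cell by cell. A term that is not alive remains so when more cells are filled.

**The tree.** Start with the filling $\rho$ and take the first alive term. If it mentions no free cell, then it is true and all earlier terms are false, so output its label. Otherwise, query the symbols of $u$ belonging to the free cells it mentions, from left to right. Write their real blocks into those cells and repeat. This tree computes $F(\rho(u))$.

Call $\rho$ *bad* if some branch makes at least $s$ queries. We may assume $s\le N$, since otherwise no layout is bad.

**Encoding.** For a bad $\rho$, take the first such branch and stop it after $s$ queries. Let $T_1,\dots,T_r$ be the terms used. Let $S_i$ be the cells queried for $T_i$, and $\pi_i$ the real blocks written there. The sets $S_i$ are nonempty and disjoint, and their sizes sum to $s$.

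Since $T_i$ was alive, its conditions within each cell of $S_i$ are satisfied by a decoy or a real block. By Lemma 7, they are satisfied by a decoy. Let $\sigma_i$ fill $S_i$ with such decoys, and put
$$\rho^*=\rho\,\sigma_1\cdots\sigma_r .$$
This filling has $N-s$ free cells and decoys in all the others. For each queried cell, also record its index among the cells mentioned by its term, the symbol returned, and whether it is the last cell of its set $S_i$. There are at most $(2R\cdot5\cdot2)^s$ possible records.

**Decoding.** Under the filling $\rho\,\pi_1\cdots\pi_{i-1}\sigma_i\cdots\sigma_r$, the first alive term is $T_i$. Indeed, no earlier term is alive under $\rho\,\pi_1\cdots\pi_{i-1}$. The term $T_i$ agrees with $\sigma_i$, and it mentions no cell of $S_{i+1},\dots,S_r$.

So from $\rho^*$ we find $T_1$, and the record gives $S_1$ and $\pi_1$. Replacing $\sigma_1$ by $\pi_1$ lets us find $T_2$, and so on. Freeing all the cells of $S_1,\dots,S_r$ then recovers $\rho$. The encoding is therefore injective.

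**Counting.** The fraction of bad layouts is at most
$$(20R)^s\,\frac{\binom M{N-s}\Delta^{M-N+s}}{\binom MN\Delta^{M-N}}\le\Big(\frac{20R\,\Delta N}{M-N}\Big)^s\le\Big(\frac{1960R^3}{4000R^3-1}\Big)^s\le2^{-s}.\qquad∎$$

### B.3 Collapsing the Layers

**Proof of part 2.** Add idle layers so that the network has exactly $K$, and fix the tag. Put $s=\lceil3\log_2n\rceil$. The assumption on $H$ gives $(H+1)s\le R$.

We expose $\rho_K,\rho_{K-1},\dots,\rho_1$ in this order. After $t$ layouts have been exposed, the input is a function of $u^{K-t}$. We let this string range over the whole alphabet of the next round to be exposed, or over $\Gamma_0$ when $t=K$. We maintain the following invariant:

> Every state in layer $t$ is computed by a decision tree of depth at most $R$ in $u^{K-t}$.

It holds for $t=0$, because each token depends on at most one symbol of $u^K$. Suppose it holds for some $t<K$, and consider a head at position $i$ in layer $t+1$. If the head has no allowed position, its return is constant.

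Otherwise, form one term for each allowed $j$, each leaf of the tree for position $i$, and each leaf of the tree for position $j$. The term is the conjunction of the two paths. It has width at most $2R$ and determines both states, hence also the score. Label it with $j$ and the state of $j$. Sort the terms by decreasing score, and then by the head's tie-breaking order.

On any input, exactly one term is true for each allowed $j$. The first true term therefore gives the head's return. The old state of $i$ is also computed by a decision list, whose terms are the paths of its tree.

The next layout is independent of these $H+1$ lists. By Lemma 8, each becomes a tree of depth less than $s$, except with probability $2^{-s}$. Running the trees one after another computes the new state of $i$ with at most $(H+1)s\le R$ queries.

Since $KR\le n$, a union bound over layers and positions shows that the invariant fails with probability at most
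$$Kn(H+1)2^{-s}\le KR/n^2\le1/n\le1/(2R).$$

If it never fails, the prediction is a tree of depth at most $R$ in $u^0$. The pair $(y,u^0)$ is independent of the layouts and the tag. On the all-blank input, the tree reads at most $R$ of the $R^2$ positions. Given $y=1$, it therefore makes its all-blank prediction with probability at least $1-1/R$. Its accuracy is at most $1/2+1/(2R)$. Adding the failure probability proves the theorem. ∎

## Appendix C: Proof of Proposition 4 (Simulation by Selection)

**Stack depth.** Lemma 2 computes, in $D$ layers, the number $c_i$ of non-root frames after token $i$. Alternatively, start with the individual steps, and in layer $t$ let position $i$ add the registers at positions $i-a(2H)^{t-1}$ for $0\le a<2H$, omitting nonpositive positions. This computes $c_i$ in $\lceil\log n/\log(2H)\rceil$ layers.

**Frame names.** Name each non-root frame by the position of its $\langle\mathrm{call}\rangle$ token. One layer finds the latest control token. This tells each position whether it is in an unfinished call or return block, and where that block starts.

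An ordinary token ends up in a frame of depth $c_i+1$ if it is in a call payload, $c_i-1$ if it is in a return payload, and $c_i$ otherwise. Call that frame its *owner*. The relevant frame of depth $e\ge1$ is named by the latest $\langle\mathrm{call}\rangle$ position $j\le i$ with $c_j+1=e$. So one more layer, with two heads, finds the owner and the active frame at every position.

**Running the rule.** Following YLMS, keep two simulated states. The *owner state* of an ordinary token is the state of $g$ at the end of the subsequence of ordinary tokens, up to that position, with the same owner. The *pending state* of a position in an unfinished block is the state of $g$ at the end of the active frame at that moment.

Each head of $g$ is simulated by two heads. The owner head selects among ordinary positions with the same owner, using their owner states. The pending head selects among two groups: ordinary positions before the block that belong to the active frame, using their owner states, and positions of the block itself, using their pending states.

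All other positions receive a score below every eligible score, and an ineligible winner is treated as null. Eligible positions appear in their frame order, so masks and rightmost tie-breaking are preserved. As $g$ is position-free, induction shows that both states are correct through all $L$ layers.

**Readout.** Inside an unfinished block, use the last position's pending state. Otherwise, one further layer fetches the owner state of the last token belonging to the active frame. If that frame is empty, output the fixed value that $g$ assigns to it. The total is $D+2+L+1$ layers. ∎

## Appendix D: Proof of Theorem 5 (Stable Soft Attention)

Put $J=\lceil2\eta^{-2}\ln(2KHdn^2)\rceil$. Replace each soft head by $J$ selection heads, and use the mean of their selected values as its output.

For a softmax head, add an independent standard Gumbel variable to each score. The maximizer then has exactly the softmax distribution; this is the Gumbel-max identity (see Maddison et al., 2014). For an averaging head, break ties in a uniformly random order. Make these choices in advance, independently over layers, heads, copies and positions. Every outcome is a selection network with the same depth and $HJ$ heads.

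Fix an input and condition on the randomness of earlier layers. The $J$ selected values are independent. Their expectation is the soft head's output on the current, already perturbed, states. By Hoeffding's inequality, a coordinate of their mean is off by more than $\eta$ with probability at most $2e^{-J\eta^2/2}$. A union bound over at most $KHdn$ coordinates shows that all errors are at most $\eta$, except with probability $1/n$.

Let $p$ be the probability that the soft network is correct and $\eta$-stable. The random selection network has expected accuracy at least $p-1/n$. By Theorem 3, every outcome has accuracy at most $1/2+1/R$. Hence $p\le1/2+2/R$. ∎

## Appendix E: Proof of Theorem 6 (Unbounded IID Advantage)

**Parts 1 and 2.** The local rule $g_1$ has description length $O(1)$. The Transformer in Theorem 3(1) has description length $O(D)$. Apply Fact 1 to each.

**Part 3.** View the first $m+7$ tag bits of each sample as a vector over $\mathbb F_2$. These $m$ vectors are linearly independent with probability at least $1-2^{-7}$. In that event, the parity of some subset of these tag positions fits all the labels.

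A hard Transformer computes this parity using $m+7$ layers of constant size and the positional embedding $(j,j^2)$. It keeps a register $t$ that increases by one in each layer. The head with score $2tj-j^2$ reads position $t$. The feed-forward network XORs that bit into an accumulator if $t$ belongs to the subset. The description length is $O(m)$.

The MDL output is no longer than this candidate. For small enough $c$, it therefore has at most $D$ parameters. In particular, it has at most $D$ layers and at most $D\le R/(8\log_2n)$ heads per layer. Theorem 3 holds for every such network, including one chosen from the sample, and gives error at least $1/2-1/R\ge0.49$.

**Part 4.** Put $J=\lceil2\log_2m\rceil+6$. The first $J$ tag bits distinguish all the samples, except with probability $\binom m22^{-J}\le2^{-7}$.

In that event, one layer fits the sample. Use a positional embedding that is one-hot on the first $J$ positions and zero afterwards. With $J$ heads, read the indicators of $0$ and $1$ at those positions. For each positive sample, add a feed-forward unit
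$$\operatorname{ReLU}\big(1-\#\{\text{mismatches with its first }J\text{ tag bits}\}\big),$$
and predict $1$ if some unit fires. The description length is $O(J^3+mJ)=O(m\log(2m))$.

The depth-restricted MDL output thus has $O(m\log(2m))$ heads. For $m\le cR/\log_2^2n$ and small enough $c$, this is at most $R/(8\log_2n)$. Theorem 3 again gives error at least $0.49$. ∎
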